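# On the certification of particle filters in arbitrary state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of a particle filter can be bounded from simulation alone, with no knowledge of the stability of the model. We propose a test that runs along a fictitious trajectory. It grows a family of particles from the simulated state, lets them reproduce according to how well they predict the observations compared with the filter, and counts how often the family exceeds $M$ members. We prove that this count yields an upper bound on the cumulative predictive error of any filter, in any state-space model, simultaneously at all times. We then prove that the bound is also efficient. For a bootstrap filter with at most $M$ particles, its mean is at most a universal constant times $\log M$ times the error of the filter in predicting states and observations, up to terms of order $1/M$ and $1/T$ per step over a horizon $T$. Neither result uses mixing, boundedness or moment assumptions, and no black-box method can avoid the factor $\log M$. From these results we obtain a real-time monitor for the filter running on the actual data, a rule that selects the number of particles for a prescribed accuracy, and computable bounds on the error of state estimates.

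## 1 Introduction

Hidden states that evolve at random and are observed through noise appear throughout science and engineering. Their posterior distributions can rarely be computed exactly, and they are commonly approximated by particle filters (PFs) (Gordon et al. 1993; Del Moral 2004). The user of a PF has to choose the number of particles. This choice would be easy if the error of the filter could be measured, but the error is a distance to the optimal filter, which is unknown.

We ask whether there is a computable bound on this error that is *reliable*, meaning valid in every model, and *efficient*, meaning small whenever the filter is accurate. We construct one, and we determine how much efficiency must be given up in return for reliability.

### 1.1 Assessing the error of a particle filter

A priori bounds that hold uniformly in time require stability conditions (Del Moral 2004; van Handel 2009). Recent results allow non-compact spaces and unstable signals (Del Moral and Gerber 2026) or replace uniform conditions by $\chi^2$-divergences (Golowich et al. 2026). Their constants depend on the model and are not usually available to the user.

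The asymptotic variance can be estimated from the particles (Chan and Lai 2013; Lee and Whiteley 2018; Olsson and Douc 2019). Such estimates are justified as the number of particles tends to infinity. At a given size, a sample may carry no trace of a region that it has missed (Chatterjee and Diaconis 2018).

The closest work to ours is bidirectional Monte Carlo (Grosse et al. 2015, 2016) and its extensions to sequential Monte Carlo (Cusumano-Towner and Mansinghka 2017; Saad et al. 2022). On simulated data, the simulated state is an exact posterior sample. Using it as the reference path of a conditional PF (Andrieu et al. 2010) gives valid bounds on Kullback–Leibler divergences in any model, and we take this idea from that literature. The slack in those bounds is a further divergence, which involves the conditional sampler. We know of no result that controls it, in a general model and over long horizons, by the error of the filter under test.

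### 1.2 Some background

Elvira et al. (2017) assess a PF by ranking each observation among $K$ fictitious observations drawn from the approximate predictive distribution. They adapt the number of particles by testing whether the ranks are uniform. The method is attractive because the null distribution does not depend on the model.

Elvira et al. (2019) prove error bounds for such filters under mixing and boundedness assumptions. They also ask whether well-behaved ranks are sufficient for accuracy, and show that exact uniformity fixes $K$ moments of the probability integral transform. This does not turn a finite run into a bound on the error. In fact a randomized forecast can be calibrated without being accurate (Hamill 2001; Gneiting et al. 2007), and Section 5 gives an example for the bootstrap filter.

### 1.3 Contributions

We replace isolated fictitious observations by a fictitious trajectory, along which we run a *takeover test* with a size limit $M$. Each step of the test costs no more than a step of a PF with $M$ particles, up to a constant. The test outputs a statistic $\Gamma_t$, for which we prove the following.

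- **Reliability** (Theorem 1). For every model and every filter, $\Gamma_t$ bounds the cumulative error $\mathcal E_t$ of the predictive densities. This holds in mean, and also pathwise for all $t$ at once.
- **Efficiency** (Theorem 2). For every model, every horizon $T$ and every bootstrap filter with at most $M$ particles, adaptive or not,
$$
\frac{\mathbb E\,\mathcal E_T}{T}\;\le\;\frac{\mathbb E\,\Gamma_T}{T}\;\le\; c\,\log(8M)\Big(\bar e_T+\frac1M+\frac1T\Big). \tag{1}
$$
Here $\bar e_T$ is the average error of the filter in predicting observations and states, and $c$ is an absolute constant.
- **State estimates** (Theorem 3). The same run bounds the error of any state estimate from above, and the optimal mean square error from below. The slack is controlled by a weak forgetting coefficient that the user need not know.
- **Optimality** (Theorem 5). No black-box procedure can remove the factor $\log M$ from (1), or drop the state error from $\bar e_T$.

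As a consequence, the filter can be monitored on the actual data (Proposition 1), and the number of particles can be selected for a prescribed accuracy (Theorem 4).

Several ingredients are classical. The family is a size-biased branching process with a spine (Lyons et al. 1995), and Poisson resampling around a reference path was used by Cąkała et al. (2021). Revealing a past state to bound an entropy rate goes back to Birch (1962), and the link between growth rates and information to Kelly (1956). To our knowledge, the test itself, the two-sided bound (1) and its optimality are new.

### 1.4 Organization of the paper

Section 2 introduces the model and the test, and Section 3 states the error bounds. Section 4 applies them to the actual data and to the choice of the number of particles. Section 5 gives the lower bounds and Section 6 concludes. The longer proofs are in the appendices.

## 2 Background

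### 2.1 State-space models and particle filtering

We consider the model
$$
X_1\sim\xi_1,\qquad X_{t+1}\sim\kappa_{t+1}(X_t,\cdot),\qquad Y_t\sim g_t(X_t,y)\,dy,
$$
where

- the states and the observations take values in standard Borel spaces;
- the $\kappa_t$ are Markov kernels, which we only need to sample;
- $g_t(x,\cdot)$ is a probability density with respect to a $\sigma$-finite measure $dy$, which we can sample and evaluate;
- the observations are conditionally independent given the states.

We assume that the data are generated by this model, and nothing else. We write $(f,\mu)=\int f\,d\mu$. The laws of $X_t$ given $Y_{1:t-1}$ and given $Y_{1:t}$ are $\xi_t$ and $\pi_t$, and $p_t(y)=(g_t(\cdot,y),\xi_t)$ is the predictive density of $Y_t$.

A *filter* is any rule that computes a probability density $\hat p_t$ from $Y_{1:t-1}$ and a random seed $\omega$, which is independent of the states and observations. We set $\mathcal F_t=\sigma(\omega,Y_{1:t})$.

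Our main example is the bootstrap filter (BF). It starts from $\hat\xi_1=\xi_1$. At time $t$ it chooses $M_t\ge1$ from its past, draws $x_t^{(1)},\dots,x_t^{(M_t)}$ independently from $\hat\xi_t$, and sets
$$
\hat p_t(y)=\frac1{M_t}\sum_{i}g_t(x_t^{(i)},y),\qquad
\hat\xi_{t+1}=\frac{\sum_i g_t(x_t^{(i)},Y_t)\,\kappa_{t+1}(x_t^{(i)},\cdot)}{\sum_i g_t(x_t^{(i)},Y_t)}.
$$
Equal weights are used if the denominator vanishes. This class contains the block-adaptive filters of Elvira et al. (2017, 2019).

### 2.2 Error criteria

We use the triangular discrimination
$$
\Delta(\mu,\nu)=\frac12\int\frac{(d\mu-d\nu)^2}{d\mu+d\nu}=1-\int\frac{2\,d\mu\,d\nu}{d\mu+d\nu}\in[0,1].
$$
Let $d_H^2=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance and $d_{TV}\in[0,1]$ the total variation distance. We have the standard inequalities
$$
d_H^2\le\Delta\le2d_H^2,\qquad d_{TV}^2\le\Delta\le d_{TV}.
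$$
The cumulative error of a filter is
$$
\mathcal E_t=\sum_{s=1}^t\Delta_s,\qquad \Delta_s=\Delta(p_s,\hat p_s).
$$
For the BF we also define the average error in observations and states,
$$
\bar e_T=\frac1T\sum_{t=1}^T\mathbb E\big[\Delta_t+\Delta(\xi_{t+1},\hat\xi_{t+1})\big].
$$

### 2.3 The takeover test

Table 1 describes the test. It needs nothing from the filter except the numbers $\hat p_t(Y_t)$.

**Table 1.** Takeover test with size limit $M\ge1$.

> 1. **[Initialization]** Simulate $X_1$. Set $Z_1=(X_1)$ and $C_0=0$. The list $Z_t=(z_t^{(1)},\dots,z_t^{(N_t)})$ is called the *family*.
> 2. **[For $t=1,2,\dots$]**
>    - **(a)** Simulate $Y_t$ and $X_{t+1}$ from $X_t$. Obtain $\hat p_t(Y_t)$ from the filter, which sees only the simulated observations.
>    - **(b)** Compute $S_t=\sum_i g_t(z_t^{(i)},Y_t)/\hat p_t(Y_t)$ and the normalized weights $w_t^{(i)}\propto g_t(z_t^{(i)},Y_t)$.
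>    - **(c)** Draw $n_t\sim\mathrm{Poisson}(S_t)$, with $n_t=\infty$ if $S_t=\infty$.
>    - **(d)** If $1+n_t>M$, declare a *takeover*: set $C_t=C_{t-1}+1$ and $Z_{t+1}=(X_{t+1})$.
>    - **(e)** Otherwise set $C_t=C_{t-1}$ and draw $n_t$ independent particles from $\eta_t=\sum_iw_t^{(i)}\kappa_{t+1}(z_t^{(i)},\cdot)$. Let $Z_{t+1}$ list them together with $X_{t+1}$, in uniformly random order.
>    - **(f)** Output $\Gamma_t=C_t\log(8M)+\log N_{t+1}$.

Informally, each member of the family bets against the filter, and its winnings are its offspring. If the filter is accurate, the family is nearly critical and takes a long time to reach size $M$. If the filter misses information, the family exploits it and grows exponentially.

For the analysis, whenever $S_t<\infty$ we let $Z_{t+1}^+$ be the list of size $N_{t+1}^+=1+n_t$ described in step (e), whether or not a takeover occurs. We define
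$$
\mathcal G_t=\sigma(\omega,Y_{1:t-1},Z_{1:t},n_{1:t-1}),\qquad \mathcal G_{t+1}^+=\mathcal G_t\vee\sigma(Y_t,n_t,Z_{t+1}^+).
$$
These $\sigma$-algebras do not record which member is the true state.

**Lemma 1.** *Given $\mathcal G_t$, the position of $X_t$ in $Z_t$ is uniform. Given $\mathcal G_t$ and that position, the later states and $Y_t,Y_{t+1},\dots$ follow the model started at $X_t$. The same holds for $X_{t+1}$ and $Z^+_{t+1}$ given $\mathcal G^+_{t+1}$, on $\{S_t<\infty\}$.*

***Proof:*** The statement about the future holds because $Z_t$ and $Z_t^+$ are built without using $Y_t$ or any state after $X_t$.

For the position we use induction. The claim is trivial at $t=1$ and after a takeover. Given $\mathcal G_t$ and $Y_t$, Bayes' rule puts $X_t$ at position $i$ with probability $w_t^{(i)}$, so $X_{t+1}$ has law $\eta_t$. The count $n_t$ and the new particles are generated from $(\mathcal G_t,Y_t)$ with fresh randomness. Hence, given $(\mathcal G_t,Y_t,n_t)$, the state $X_{t+1}$ and the new particles are i.i.d. After shuffling, the position of $X_{t+1}$ is uniform and independent of the list. ∎

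The family is therefore the exact posterior of an observer who knows more than the filter.

## 3 Error bounds

### 3.1 Reliability

**Theorem 1.** *For every model, every filter and every $M\ge1$, we have $\mathbb E\,\mathcal E_t\le\mathbb E\,\Gamma_t$ for all $t$. Moreover, for every $\delta\in(0,1)$,*
$$
\mathbb P\big(\mathcal E_t\le\Gamma_t+3\log(2/\delta)\ \text{ for all }t\ge1\big)\ge1-\delta .
$$

See Appendix A for a proof.

The bound is explicit, although $\mathcal E_t$ depends on the unknown optimal filter. It also applies to Kalman-type and learned filters. A single observation, even one with $\hat p_t(Y_t)=0$, adds at most $\log(8M)$ to it.

### 3.2 Efficiency

Fix a horizon $T$. Let $\ell_t(x)$ be the density of $Y_{t:T}$ given $X_t=x$, evaluated at the observations. Define
$$
h_t(x)=\frac{\ell_t(x)}{(\ell_t,\xi_t)},\qquad h_{T+1}=1,\qquad a_t=h_t(X_t),\qquad \alpha_t=\min\Big(1,\frac{a_t}M\Big),
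$$
and
$$
\Lambda_T=\sum_{t=1}^{T+1}\mathbb E\,\alpha_t .
$$
The ratio $a_t$ measures how much the true state knows about the future observations. The quantity $\Lambda_T$ depends on the model and on $M$, but not on the filter.

**Theorem 2.** *The following holds for every model and all $T,M\ge1$.*

*(a) For every filter, $\mathbb E\,C_T\le36\,\Lambda_T+60\,\mathbb E\,\mathcal E_T$.*

*(b) There is an absolute constant $c_0$ such that, for every BF with $M_t\le M$ for all $t$,*
$$
\Lambda_T\le c_0T(\bar e_T+1/M).
$$

*In particular, such a BF satisfies $\mathbb E\,C_T\le c_1T(\bar e_T+1/M)$ with $c_1=36c_0+60$, and (1) holds.*

See Appendix B for a proof. Part (a) says that takeovers have only two causes: errors of the filter, and states that are too informative for $M$ samples. Part (b) says that the second cause also produces errors in the BF.

**Remark 1.** The state error in $\bar e_T$ need not be small when the transitions have no density, and then part (a) is the useful bound. Note that $\mathbb E\,a_t\le\int\sup_x\ell_t(x)\,dy_{t:T}$. For a chain with $d$ states this gives $\Lambda_T\le(T+1)d/M$, whatever its transition matrices.

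### 3.3 State estimates

Let $f$ be a function on the state space with $|f|\le1$, and let $\tilde f_t=\sum_iw_t^{(i)}f(z_t^{(i)})$ be its weighted mean over the family. For $t>L$ define
$$
\beta_{t,L}=\mathbb E\Big[\big(\mathbb E[f(X_t)\mid X_{t-L},Y_{1:t}]-(f,\pi_t)\big)^2\Big].
$$
This coefficient measures forgetting only on average and for a single function. It is controlled by the usual mixing conditions (Del Moral 2004), but it can be small without them.

**Theorem 3.** *Let $\hat f_t$ be any square-integrable $\mathcal F_t$-measurable estimate, and let $s_t=\mathbb E(\tilde f_t-(f,\pi_t))^2$. In every model,*
$$
\mathbb E(\hat f_t-\tilde f_t)^2=\mathbb E\big(\hat f_t-(f,\pi_t)\big)^2+s_t,\qquad
\mathbb E(f(X_t)-\tilde f_t)^2=\mathbb E\big(f(X_t)-(f,\pi_t)\big)^2-s_t. \tag{2}
$$
*There is an absolute constant $c_2$ such that, for every $L\ge1$,*
$$
\sum_{t=1}^Ts_t\le\sum_{t=L+1}^T\beta_{t,L}+c_2\,L\log(8M)\big(1+\Lambda_T+\mathbb E\,\mathcal E_T\big). \tag{3}
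$$

See Appendix C for a proof.

Both left-hand sides in (2) are means of quantities that the test computes. The first is an upper bound on the error of $\hat f_t$ relative to the optimal filter. The second is a lower bound on the optimal mean square error, which needs none of the smoothness required by the posterior Cramér–Rao bound (Tichavský et al. 1998).

For the BF, Theorem 2 bounds the time average of the last term in (3) by a constant times $L\log(8M)(\bar e_T+1/M+1/T)$. The test does not depend on $L$, so the best lag is attained automatically.

## 4 Selection of the number of particles

### 4.1 Monitoring the filter on the actual data

The test cannot be run on the actual data, because their states are hidden. However, the actual run and the fictitious runs are exchangeable. We can therefore apply the rank argument behind Monte Carlo tests, which Elvira et al. (2017) use for single observations, to whole trajectories.

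**Proposition 1.** *Fix a function $b(t)$ and run $K$ independent copies of Table 1, each with its own copy of the filter. Let $\tau$ be the first time at which some copy has $\Gamma_t>b(t)$. With probability at least $1-\delta-1/(K+1)$, the filter running on the actual data satisfies*
$$
\mathcal E_t\le b(t)+3\log(2/\delta)\qquad\text{for all }t<\tau .
$$

***Proof:*** Define the test also along the actual trajectory, using its hidden states, and give this run the index $0$. Let $\tau_k$ be the crossing time of run $k$. The times $\tau_0,\dots,\tau_K$ are i.i.d., so $\mathbb P(\tau_0<\tau)\le1/(K+1)$. If $\tau_0\ge\tau$, then run $0$ has $\Gamma_t\le b(t)$ for all $t<\tau$. Apply Theorem 1 to run $0$. ∎

The filter may use any data-dependent rule for its number of particles, including a rule based on ranks.

### 4.2 Achieving a prescribed accuracy

Fix $T$ and $\varepsilon,\delta\in(0,1)$. For $j=1,2,\dots$, put $M=2^j$ and run the test on the BF with $M$ particles, independently,
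$$
K_j=\Big\lceil\frac{12\log(8M)}{\varepsilon}\,\log\frac{j(j+1)}\delta\Big\rceil
$$
times. Stop as soon as the average of $C_T$ over these runs is at most $\varepsilon T/(2\log(8M))$, and return $\hat M=M$.

Write $\bar e_T(M)$ for the error of the BF with $M$ particles. Let $M^*$ be the smallest $M\in\{2,4,8,\dots\}$ such that
$$
\bar e_T(M)+\frac1M\le\frac{\varepsilon}{4c_1\log(8M)},
$$
with $M^*=\infty$ if there is none.

**Theorem 4.** *In every model, both of the following hold with probability at least $1-\delta$.*

*(a) If the rule stops, the BF with $\hat M$ particles has expected cumulative error at most $\varepsilon T+\log\hat M$ on the actual data.*

*(b) If $M^*<\infty$, the rule stops and $\hat M\le M^*$.*

***Proof:*** At level $j$ let $\mu=\mathbb E\,C_T/T$ and $\gamma=\varepsilon/\log(8M)$. The variables $C_T/T$ are i.i.d. in $[0,1]$, so the multiplicative Chernoff bounds apply. If $\mu>\gamma$, the level is accepted with probability at most $e^{-K_j\gamma/8}$. If $\mu\le\gamma/4$, it is rejected with probability at most $e^{-K_j\gamma/12}$. Both bounds are at most $\delta/(j(j+1))$, and these numbers sum to $\delta$.

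Outside these events an accepted level has $\mu\le\gamma$, and (a) follows from Theorem 1. At $M=M^*$, Theorem 2 gives $\mu\le\gamma/4$, which proves (b). ∎

The rule thus matches an oracle that knows the true error and aims at an accuracy finer by a logarithmic factor. For example, if $\bar e_T(M)\le\sigma/M$ with $\sigma\ge2$ unknown, then $M^*=O((\sigma/\varepsilon)\log(\sigma/\varepsilon))$. The selection costs $O(K_j)$ runs of the final filter, where $\hat M=2^j$, and its result can be reused on every data set from the same model.

**Remark 2.** If the horizon is unknown, apply the rule for $T=2^i$, $i\ge0$, with failure probabilities that sum to $\delta$. Rerun the filter from time 1 with each selected $\hat M_i$, and use its forecasts for $2^{i-1}<t\le2^i$. The expected cumulative error at time $t$ is then at most $4\varepsilon t+\sum_{i:\,2^{i-1}<t}\log\hat M_i$.

## 5 Limits of certification

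We now show that (1) cannot be improved by a different method or by more computation. We use finite models in which the likelihood involves a function $G$. One evaluation of $G$ suffices to sample or evaluate the likelihood once.

A *procedure* is a randomized algorithm that knows everything about the model except $G$, evaluates $G$ at most $n$ times, and observes $Y_{1:T}$. Two random models are *indistinguishable* if, for every procedure, the laws of the output under the two models are within total variation distance $\epsilon$.

**Theorem 5.** *Let $n\ge1$ and $\epsilon>0$ be arbitrary, and consider the BF with $M$ particles.*

*(a) Let $k\ge2$, $M=2^{7k}$ and $r>k$, and let $T$ be a multiple of $r$. There are indistinguishable random models $\mathfrak A$ and $\mathfrak B$ such that*
$$
\bar e_T\le\frac2r\ \text{ in every realization of }\mathfrak A,\qquad
\frac{\mathbb E\,\mathcal E_T}T\ge\frac{\log_2M}{700\,r}\ \text{ in every realization of }\mathfrak B .
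$$

*(b) Let $M\ge4$ and let $T$ be even. There are indistinguishable random models $\mathfrak A$ and $\mathfrak B$ such that $\mathbb E\,\mathcal E_T\le2+2^{-M}T$ in every realization of $\mathfrak A$, and $\mathbb E\,\mathcal E_T\ge T/128$ in every realization of $\mathfrak B$.*

See Appendix D for a proof.

Consider any procedure with bounded output whose mean is at least $\mathbb E\,\mathcal E_T/T$ in every model, as is the case for $\Gamma_T/T$. By part (a), its mean is at least of order $(\log M)/r$ in some model with $\bar e_T\le2/r$. For $r\le M$ this matches the right-hand side of (1) up to a constant. Part (b) shows that (1) cannot hold with the observation error in place of $\bar e_T$.

In the model $\mathfrak B$ of part (b), with high probability the BF issues uniform forecasts from time 2 onwards. The data are within total variation distance $\epsilon$ of independent uniform variables. Tests that compare these forecasts with the data, including rank tests, therefore see nothing wrong, although the error per step is bounded away from zero.

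## 6 Summary and conclusions

We have shown that the accuracy of a particle filter can be certified by simulation in any state-space model. In particular:

- (a) The number of takeovers bounds the cumulative predictive error of any filter, at all times and with explicit constants.
- (b) For the bootstrap filter, the bound exceeds the error in states and observations by at most a logarithmic factor, up to the terms $1/M$ and $1/T$. No black-box method does better.
- (c) The same construction bounds the error of state estimates and selects the number of particles for a prescribed accuracy.

The guarantees assume a correctly specified model, and their probabilities refer to the law of the data rather than to one fixed record. Rank statistics on the actual data remain useful for checking the model itself. We have not optimized the constants in Theorems 2 and 3, and we report no numerical experiments.

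## Appendix A. Proof of Theorem 1

Let $u_t(y)=2p_t(y)/(p_t(y)+\hat p_t(y))\in[0,2]$, with $u_t(y)=0$ where $p_t(y)=0$. Then
$$
\int u_t\,\hat p_t\,dy=1-\Delta_t,\qquad \mathbb E[1/u_t(Y_t)\mid\mathcal F_{t-1}]\le\int\frac{p_t+\hat p_t}2\,dy=1 .
$$
Hence $W'_t=\prod_{s\le t}1/u_s(Y_s)$ is an $(\mathcal F_t)$-supermartingale with $W_0'=1$. We claim that
$$
W_t=e^{(\mathcal E_t-\Gamma_t)/2}\prod_{s\le t}u_s(Y_s)^{1/2},\qquad W_0=1,
$$
is a $(\mathcal G_{t+1})$-supermartingale.

Let $D_t=C_t-C_{t-1}$ and $\chi=\mathbb P(D_t=1\mid\mathcal G_t)$, and write $u=u_t(Y_t)$. By the definition of $\Gamma_t$,
$$
\frac{W_t}{W_{t-1}}=e^{\Delta_t/2}\Big[(1-D_t)\sqrt{\frac{N_tu}{1+n_t}}+D_t\sqrt{\frac{N_tu}{8M}}\,\Big].
$$
By Lemma 1, given $\mathcal G_t$ the observation $Y_t$ has density $q_t=N_t^{-1}\sum_ig_t(z_t^{(i)},\cdot)$. Moreover $S_t=N_tq_t(Y_t)/\hat p_t(Y_t)$. A Poisson variable with mean $S$ satisfies $\mathbb E[1/(1+n)]\le1/S$, so
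$$
\mathbb E\Big[\frac{N_tu}{1+n_t}\,\Big|\,\mathcal G_t\Big]\le\int u_t\,\hat p_t\,dy=1-\Delta_t .
$$
By the Cauchy–Schwarz inequality, the first term in the bracket has conditional mean at most
$$
\sqrt{(1-\chi)(1-\Delta_t)}\le1-(\chi+\Delta_t)/2 .
$$
Since $N_t\le M$ and $u\le2$, the second term has conditional mean at most $\chi/2$. The two bounds add up to $1-\Delta_t/2\le e^{-\Delta_t/2}$, which proves the claim.

Finally,
$$
\mathcal E_t-\Gamma_t=2\log W_t+\log W'_t .
$$
Jensen's inequality gives the bound in mean. By Ville's inequality, each of $\sup_tW_t$ and $\sup_tW_t'$ exceeds $2/\delta$ with probability at most $\delta/2$. This gives the pathwise bound. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

Let $H_t$ and $H_t^+$ be the sums of $h_t$ over $Z_t$ and $Z_t^+$. By Lemma 1, given $\mathcal G_t$ the vector $Y_{t:T}$ has density $N_t^{-1}\sum_i\ell_t(z_t^{(i)})$. The function $(\ell_t,\xi_t)$ is another probability density for this vector, and it is known given $\mathcal G_t$. The same reasoning applies to $Z_t^+$ and to the single state $X_t$. Thus
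$$
\mathbb E[N_t/H_t\mid\mathcal G_t]\le1,\qquad \mathbb E[N^+_t/H^+_t\mid\mathcal G^+_t]\le1,\qquad\mathbb E[1/a_t]\le1 . \tag{4}
$$

Let $\rho_t=p_t(Y_t)/\hat p_t(Y_t)$. Bayes' rule gives
$$
h_t(x)=\frac{g_t(x,Y_t)}{p_t(Y_t)}\,\big(h_{t+1},\kappa_{t+1}(x,\cdot)\big).
$$
On $\{S_t<\infty\}$, the new particles in $Z^+_{t+1}$ form a Poisson process with intensity $S_t\eta_t$, and the last identity yields
$$
S_t\,(h_{t+1},\eta_t)=\rho_tH_t . \tag{5}
$$

We split time into stretches on which products of the $\rho_t$ stay bounded. Put $R_1=1$ and $R^+_{t+1}=R_t/\rho_t$. If $1/4<R^+_{t+1}<9/4$, set $R_{t+1}=R^+_{t+1}$ and $J_t=0$. Otherwise set $R_{t+1}=1$ and $J_t=1$. Note that $S_t=\infty$ implies $J_t=1$.

**Lemma 2.** $\mathbb E\sum_{t\le T}J_t\le12\,\mathbb E\,\mathcal E_T$.

***Proof:*** Let $\Psi(R)=(1-\sqrt R)^2$. We have $\mathbb E[1/\rho_t\mid\mathcal F_{t-1}]\le1$ and $\mathbb E[\rho_t^{-1/2}\mid\mathcal F_{t-1}]=1-d_H^2(p_t,\hat p_t)\ge1-\Delta_t$. Hence
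$$
\mathbb E[\Psi(R^+_{t+1})\mid\mathcal F_{t-1}]\le\Psi(R_t)+2\sqrt{R_t}\,\Delta_t\le\Psi(R_t)+3\Delta_t .
$$
By construction, $\Psi(R_{t+1})+J_t/4\le\Psi(R^+_{t+1})$. Take expectations and sum over $t$, using $\Psi(R_1)=0$. ∎

### B.2 Part (a)

Let $I_t$ be the indicator of a takeover at step $t$ with $S_t<\infty$. Then $C_T\le\sum_{t\le T}(I_t+J_t)$. Define
$$
O_t=I_t\min(1,H^+_{t+1}/M).
$$
We bound $\mathbb E\,O_t$ from below by conditioning on the family, and from above by conditioning on the whole trajectory.

The indicator $I_t$ is $\mathcal G^+_{t+1}$-measurable, and $N^+_{t+1}>M$ when $I_t=1$. In that case
$$
O_t\ge\frac1{1+N^+_{t+1}/H^+_{t+1}} .
$$
Jensen's inequality and (4) give
$$
\mathbb E\,O_t\ge\tfrac12\,\mathbb E\,I_t . \tag{6}
$$

Next let $\mathcal H_t=\mathcal G_t\vee\sigma(X_{1:T+1},Y_{1:T})$. All the variables $R_s$, $J_s$ and $a_s$ are $\mathcal H_t$-measurable. Define the potential
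$$
\Phi_t=\min(1,4R_tH_t/M).
$$
Suppose that $J_t=0$, and put $\Phi^+=\min(1,4R_{t+1}H^+_{t+1}/M)$. By (5),
$$
\mathbb E[R_{t+1}H^+_{t+1}\mid\mathcal H_t]=R_tH_t+R_{t+1}a_{t+1}.
$$
The function $\min(1,\cdot)$ is concave and subadditive, and $4R_{t+1}<9$. Therefore
$$
\mathbb E[\Phi^+\mid\mathcal H_t]\le\Phi_t+9\alpha_{t+1}.
$$
Without a takeover, $\Phi_{t+1}=\Phi^+$ and $O_t=0$. With a takeover, $\Phi_{t+1}\le9\alpha_{t+1}$, and $O_t\le\Phi^+$ because $4R_{t+1}>1$. In both cases $\Phi_{t+1}+O_t\le\Phi^++9\alpha_{t+1}$.

If $J_t=1$, we simply use $\Phi_{t+1}+O_t\le2$. Altogether,
$$
\mathbb E[\Phi_{t+1}+O_t\mid\mathcal H_t]\le\Phi_t+18\alpha_{t+1}+2J_t .
$$
Since $\Phi_1\le4\alpha_1$, summation gives $\sum_t\mathbb E\,O_t\le18\Lambda_T+2\,\mathbb E\sum_tJ_t$. With (6) and Lemma 2,
$$
\mathbb E\,C_T\le36\Lambda_T+5\,\mathbb E\sum_{t\le T}J_t\le36\Lambda_T+60\,\mathbb E\,\mathcal E_T .
$$

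### B.3 Part (b)

We use an elementary bound for sample means.

**Lemma 3.** *Let $v_1,\dots,v_n$ be i.i.d. nonnegative variables with mean $m$ and average $\bar v$, and let $n\le M$. Then*
$$
\mathbb E\big[v_1\min(1,v_1/M)\big]\le4(1-\sqrt m)^2+\frac{16m}M+1152\,\mathbb E(1-\sqrt{\bar v})^2 .
$$

***Proof:*** If $m>4$, the left-hand side is at most $m\le4(1-\sqrt m)^2$. Assume that $m\le4$. The event $\{v_1<16\}$ contributes at most $16m/M$.

Put $\Sigma=\sum_{i\ge2}v_i$ and $\varphi(v)=\mathbb E\sqrt{(v+\Sigma)/n}$. By Markov's inequality, $\mathbb P(\Sigma\le8n)\ge1/2$ and $\mathbb P(v_1\le8)\ge1/2$. For $v\ge16$ and $v'\le8$, it follows that
$$
\varphi(v)-\varphi(v')\ge\frac12\cdot\frac{v/(2n)}{2\sqrt{8+v/n}}=\frac{v/n}{8\sqrt{8+v/n}} .
$$
Write the variance of $\varphi(v_1)$ as half the mean squared difference of two independent copies, and use $x^2/(8+x)\ge x\min(1,x)/9$. This gives
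$$
n\operatorname{Var}\varphi(v_1)\ge\frac n2\,\mathbb E\Big[\frac{(v_1/n)^2}{64(8+v_1/n)};\,v_1\ge16\Big]\ge\frac{\mathbb E[v_1\min(1,v_1/M);\,v_1\ge16]}{1152}.
$$
The centred variables $\varphi(v_i)$ are orthogonal projections of $\sqrt{\bar v}$ onto mutually orthogonal subspaces. Hence $n\operatorname{Var}\varphi(v_1)\le\operatorname{Var}\sqrt{\bar v}\le\mathbb E(1-\sqrt{\bar v})^2$. ∎

Fix $t\le T$ and condition on the past of the BF just before its time-$t$ particles are drawn. Until the last paragraph of this appendix, all expectations are conditional on this past.

Let $P$ be the law of $Y_{t:T}$. We display the dependence of $\ell_t$ and $h_t$ on the value $y$ of this vector, and set $h_t=0$ where the density of $P$ vanishes. Define
$$
m(y)=(h_t(\cdot,y),\hat\xi_t),\qquad \bar h(y)=\frac1{M_t}\sum_ih_t(x_t^{(i)},y).
$$

For $0\le\phi\le1$, the inequality $d\mu\le2\,d\nu+2(\sqrt{d\mu}-\sqrt{d\nu})^2$ gives $(\phi,\mu)\le2(\phi,\nu)+4d_H^2(\mu,\nu)$. We apply it with
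$$
\phi=\min(1,h_t/M),\qquad\mu=\xi_t(dx)\,\ell_t(x,y)\,dy,\qquad\nu=\hat\xi_t(dx)\,\ell_t(x,y)\,dy .
$$
Here $d_H^2(\mu,\nu)=d_H^2(\xi_t,\hat\xi_t)$, and so
$$
\mathbb E\,\alpha_t\le4d_H^2(\xi_t,\hat\xi_t)+2\iint h_t\min(1,h_t/M)\,d\hat\xi_t\,dP .
$$
Apply Lemma 3 for each $y$, with $v_i=h_t(x_t^{(i)},y)$. Since $\int m\,dP\le1$,
$$
\mathbb E\,\alpha_t\le4d_H^2(\xi_t,\hat\xi_t)+8\!\int(1-\sqrt m)^2dP+\frac{32}M+2304\,\mathbb E\!\int(1-\sqrt{\bar h})^2dP . \tag{7}
$$

The function $m$ is the density, with respect to $P$, of the absolutely continuous part of the law of $Y_{t:T}$ when $X_t\sim\hat\xi_t$. Markov kernels contract the Hellinger distance, so
$$
\int(1-\sqrt m)^2dP\le2d_H^2(\xi_t,\hat\xi_t).
$$
The function $\bar h$ plays the same role when $X_t$ is drawn from the empirical measure of the particles. In that case $(Y_t,X_{t+1})$ has law $\hat p_t(y_t)\,dy_t\,\hat\xi_{t+1}(dx)$, whereas its true law is $p_t(y_t)\,dy_t\,\xi_{t+1}(dx)$. In both cases $Y_{t:T}$ is obtained from this pair through the same kernel. By contraction and the decomposition
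$$
\sqrt{p\,\xi}-\sqrt{\hat p\,\hat\xi}=\sqrt p\,\Big(\sqrt\xi-\sqrt{\hat\xi}\Big)+\big(\sqrt p-\sqrt{\hat p}\big)\sqrt{\hat\xi},
$$
we obtain
$$
\mathbb E\int(1-\sqrt{\bar h})^2dP\le4\,\mathbb E\,d_H^2(p_t,\hat p_t)+4\,\mathbb E\,d_H^2(\xi_{t+1},\hat\xi_{t+1}).
$$

Insert these two bounds in (7), use $d_H^2\le\Delta$, remove the conditioning and sum over $t\le T$. Since $\hat\xi_1=\xi_1$ and $\alpha_{T+1}=1/M$, part (b) follows. The bound (1) then follows from Theorem 1, $\Gamma_T\le(1+C_T)\log(8M)$ and $\mathbb E\,\mathcal E_T\le T\bar e_T$. ∎

## Appendix C. Proof of Theorem 3

By Lemma 1, $\tilde f_t=\mathbb E[f(X_t)\mid\mathcal G_t,Y_t]$, while $(f,\pi_t)=\mathbb E[f(X_t)\mid\mathcal F_t]$. The identities (2) are therefore instances of Pythagoras' theorem. We prove (3) in three steps, using the notation of Appendix B.

**Step 1: reduction to the weight of the true state.** Fix $t\le T$. Put $m_0=(f,\pi_t)$ and $m_v=\mathbb E[f(X_t)\mid\mathcal G_v,Y_{1:t}]$ for $1\le v\le t$. This is a martingale in $v$ that ends at $\tilde f_t$.

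Let $\varphi_v(x)=\mathbb E[f(X_t)\mid X_v=x,Y_{v:t}]$. For $t>L$, the variable $m_{t-L}$ is a conditional mean of $\varphi_{t-L}(X_{t-L})$. Jensen's inequality gives $\mathbb E(m_{t-L}-m_0)^2\le\beta_{t,L}$.

By Lemma 1, $m_v$ is a weighted average of $\varphi_v$ over $Z_v$. Its weights are proportional to the likelihoods of $Y_{v:t}$, and they are the posterior probabilities of the position of $X_v$. Let $\lambda_{v,t}$ be the weight of the true state. Let $m'$ be the weighted average over the other members, with $m'=0$ if they have no weight.

For $v\ge2$, condition on $(\mathcal G_{v-1},Y_{1:t},n_{v-1})$. Then $X_v$ is independent of $m'$, and $\varphi_v(X_v)$ has mean $m_{v-1}$. Hence
$$
\begin{aligned}
\mathbb E(m_v-m_{v-1})^2&=\mathbb E\big[(\varphi_v(X_v)-m_{v-1})(m_v-m_{v-1})\big]\\
&=\mathbb E\big[(\varphi_v(X_v)-m_{v-1})(m_v-m')\big]\le4\,\mathbb E\lambda_{v,t},
\end{aligned}
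$$
because $m_v-m'=\lambda_{v,t}(\varphi_v(X_v)-m')$. The same bound holds for $v=1$, where $\lambda_{1,t}=1$.

Now $\mathbb E\lambda_{v,t}$ is the expected sum of the squared posterior probabilities. By Jensen's inequality it is nondecreasing in $t$, and $\lambda_{v,T}=a_v/H_v$. Adding the last $L$ martingale increments for each $t$, we get
$$
\sum_{t=1}^Ts_t\le\sum_{t=L+1}^T\beta_{t,L}+4L\sum_{v=1}^T\mathbb E\frac{a_v}{H_v}. \tag{8}
$$

**Step 2: a large weight forces growth.** Let $t<T$ and $S_t<\infty$, and condition on $(\mathcal G_t,Y_{1:T})$. Write
$$
U_t=\frac{H^+_{t+1}}{\rho_tH_t}=A+V,
$$
where $A$ is the contribution of $X_{t+1}$ and $V$ is that of the new particles.

The variable $V$ is the sum of the points of a Poisson process on $[0,\infty)$ with some finite intensity $\nu$, and $\int x\,\nu(dx)=1$ by (5). The state $X_{t+1}$ has conditional law proportional to $h_{t+1}\,d\eta_t$. Thus $A$ has law $x\,\nu(dx)$, and it is independent of $V$. The Mecke equation (Last and Penrose 2017, Theorem 4.1) states in this case that
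$$
\mathbb E[VF(V)]=\mathbb E\,F(U_t)\qquad\text{for all measurable }F\ge0 .
$$
Taking $F(x)=x/(1+x)$ and using $\mathbb EV=1$, we find
$$
\mathbb E\frac{A}{(1+U_t)(1+V)}=\mathbb E\big[(V-1)F(V)\big]=\mathbb E\frac{(V-1)^2}{2(1+V)}\le\mathbb E(1-\sqrt V)^2 .
$$
If $1/4\le V\le4$, then $(1+U_t)(1+V)\le25U_t$. Otherwise $A/U_t\le1\le4(1-\sqrt V)^2$. So $\mathbb E[A/U_t]\le29\,\mathbb E(1-\sqrt V)^2$.

Taking $F(x)=x^{-1/2}$ for $x>0$ shows that $\mathbb E(1-\sqrt V)^2=\mathbb E\,\zeta_t$, where
$$
\zeta_t=2(1-U_t^{-1/2})\le\min(2,\log U_t).
$$
Set $\zeta_t=0$ if $S_t=\infty$. Since $a_{t+1}/H_{t+1}=A/U_t$ when there is no takeover, removing the conditioning gives
$$
\sum_{v=1}^T\mathbb E\frac{a_v}{H_v}\le1+\mathbb E\,C_T+29\,\mathbb E\sum_{t<T}\zeta_t . \tag{9}
$$

**Step 3: the total growth is bounded.** Call a step $t<T$ *irregular* if it has a takeover, if $J_t=1$, or if $H_t$ or $H_{t+1}$ lies outside $[1/M,2M^2]$. Let $k$ be the number of irregular steps.

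At a regular step, $U_t=R_{t+1}H_{t+1}/(R_tH_t)$. The sum of $\log U_t$ over a run of consecutive regular steps therefore telescopes, and it is at most $\log(18M^3)\le3\log(8M)$. There are at most $k+1$ maximal runs, so
$$
\sum_{t<T}\zeta_t\le2k+3(k+1)\log(8M)\le4(k+1)\log(8M).
$$

By (4), $\mathbb P(H_t<1/M)\le1/M$. By (4) and Jensen's inequality, $\mathbb E\,\alpha_t\ge\mathbb E[1/(1+M/a_t)]\ge1/(2M)$. Thus $\mathbb P(H_t<1/M)\le2\,\mathbb E\,\alpha_t$.

If $H_t>2M^2$, the members with $h_t\le M$ carry at most half of $H_t$. Given $(\mathcal G_t,Y_{1:T})$, the true state is the member $z$ with probability $h_t(z)/H_t$. So $\mathbb P(H_t>2M^2)\le2\,\mathbb P(a_t>M)\le2\,\mathbb E\,\alpha_t$.

With Lemma 2 and Theorem 2(a), these bounds give $\mathbb E\,k\le44\Lambda_T+72\,\mathbb E\,\mathcal E_T$. Substitution in (9) and (8) proves (3). ∎

## Appendix D. Proof of Theorem 5

**Two types of function.** Let $Q$ be a large multiple of $2^k$ and $[Q]=\{1,\dots,Q\}$. Let $\sigma_\theta$, $\theta\in\{0,1\}^k$, be uniformly random permutations of $[Q]$. Let $\sigma$ be a uniformly random bijection from $\{0,1\}^k\times[Q/2^k]$ to $[Q]$. All of these are independent. Define
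$$
G_{\mathfrak A}(\theta,z)=\sigma_\theta(z),\qquad G_{\mathfrak B}(\theta,z)=\sigma\big(\theta,\lceil\sigma_\theta(z)/2^k\rceil\big).
$$
Fix a realization and let $(\theta,z)$ be uniform. In both cases $G(\theta,z)$ is uniform on $[Q]$. In the first case it is independent of $\theta$. In the second it determines $\theta$, say $\theta=F(G(\theta,z))$.

Consider $n'\le Q/2$ adaptive evaluations at distinct points, and reveal the random maps as they are needed.

- Under $G_{\mathfrak A}$, each answer is uniform on a set of at least $Q-n'$ values.
- Under $G_{\mathfrak B}$ the same is true, unless the argument of $\sigma$ has occurred before. This has conditional probability at most $n'2^k/(Q-n')$.

In both cases the answers are within total variation distance $O(n'^22^k/Q)$ of i.i.d. uniform variables. The data can be generated with at most $T$ evaluations. Taking $n'=n+T$ and $Q$ large, the models below are therefore indistinguishable.

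**Part (a).** Time is divided into independent epochs of length $r$.

- At the first step of an epoch, the state $(\theta,z)$ is uniform. The observation equals $G(\theta,z)$ with probability $1/2$, and is otherwise an independent uniform element of $[Q]$.
- At the $j$th of the next $k$ steps, the state is $(\theta_j,\dots,\theta_k)$ and the observation is $\theta_j$.
- At the remaining steps, the state and the observation are constant.

At the first step of an epoch, $\hat\xi_t=\xi_t$. The weights at that step are equal unless some particle has $G(x)=Y_t$, which has probability at most $M/Q$. We analyse the filter with equal weights at that step, and add $M/Q$ to each error.

At the $j$th bit step, let $d_j$ be the expected total variation distance between the empirical measure of the particles and the uniform law on $\{0,1\}^{k-j+1}$. Let $d'_j$ be the same quantity for $\hat\xi_t$. Drawing $M$ particles adds at most $s=\frac12\sqrt{2^k/M}$ to the expected distance. Conditioning on a bit, which has uniform probability $1/2$, multiplies the distance by at most 4. This also holds when no particle has that bit, since the distance is then at least $1/2$. Thus
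$$
d'_1\le s,\qquad d_j\le d'_j+s,\qquad d'_{j+1}\le4d_j,
$$
and consequently $d_j,d_j'\le4^ks=2^{-k-1}$.

In $\mathfrak A$, the true predictive law at each bit step is uniform. The observation error at the first step is at most 1. Since $\Delta\le d_{TV}$, the remaining errors in an epoch total at most $2k(2^{-k-1}+M/Q)$, which is at most 1 for large $Q$. Hence $\bar e_T\le2/r$.

In $\mathfrak B$, let $b$ be the $j$th coordinate of $F(y)$, where $y$ is the first observation of the epoch. At the $j$th bit step, $\mathbb E\,p_t(b)=3/4$. For large $Q$, on the other hand,
$$
\mathbb E\,\hat p_t(b)\le\tfrac12+\tfrac18+M/Q\le0.65 .
$$
Therefore $\mathbb E\,\Delta_t\ge(\mathbb E\,d_{TV}(p_t,\hat p_t))^2\ge1/100$ at each bit step. This gives $\mathbb E\,\mathcal E_T/T\ge k/(100r)$, as claimed.

**Part (b).** Take $k=1$ and $r=2$. Add to the state a permanent label, which is *active* or *inert* with probability $1/2$ each.

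- An active state behaves as in part (a), except that the first observation of each epoch always equals $G(\theta,z)$.
- An inert state emits independent uniform observations, alternately on $[Q]$ and on $\{0,1\}$.

With probability at least $1-2^{-M}-M/Q$, at time 1 some particle is inert and no active particle has $G(x)=Y_1$. On this event all particles are inert from time 2 onwards, and every later $\hat p_t$ is uniform.

In $\mathfrak A$, every $p_t$ is uniform. So $\mathbb E\,\mathcal E_T\le1+T(2^{-M}+M/Q)\le2+2^{-M}T$ for large $Q$.

In $\mathfrak B$, at every even time $t$ the bit $b=F(Y_{t-1})$ satisfies $\mathbb E\,p_t(b)=3/4$, while $\mathbb E\,\hat p_t(b)\le5/8$ for large $Q$. Thus $\mathbb E\,\Delta_t\ge1/64$ at these times, and $\mathbb E\,\mathcal E_T\ge T/128$. ∎
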